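# Publishing Decomposable Bayesian Classifiers: Optimal Possible-Worlds Privacy without Changing a Prediction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mozafari and Zaniolo showed that the count views of a Naïve Bayesian Classifier (NBC) can be replaced by views that classify identically and are arbitrarily safe against a possible-worlds attacker with a uniform prior. For other priors they gave only a sufficient condition. We determine the optimal privacy level in this attack model for every positive rational prior and every decomposable Bayesian classifier, including naïve and tree-augmented ones.

We measure privacy by amplification, the largest factor by which the attacker's odds between two labels can move. Among all views that keep every prediction, the infimum of the amplification equals the largest prior probability divided by the smallest prior probability of a label that is ever predicted. The lower bound holds for published tables of every size. Given the set of predicted labels, a polynomial-time algorithm comes within a factor $1+\epsilon$ of it. Without that set, approximating the optimum is NP-hard for three labels.

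If the entire ranking of labels must be kept, the algorithm needs no extra input. It is then optimal up to $1+\epsilon$ when there are two labels, or when a least likely label is sometimes predicted. In all cases, a linear program with exponentially many constraints determines the optimum within a factor of 2. For two labels we also find the optimal $r$-closeness.

## 1. INTRODUCTION

A classifier trained on personal records is often released as a set of count views. Legitimate users compute predictions from these counts, while an attacker can use them to reason about the individual records. Mozafari and Zaniolo [1] observed that many different viewsets define the same classifier, so the publisher may choose a safe one.

Their main result is that, for an NBC and a uniform prior, any privacy level can be reached without changing the classifier. Real priors are seldom uniform, and for these their algorithm may fail. They left open which privacy levels can then be reached, and listed augmented NBCs as future work.

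**What a prediction reveals.** Suppose that Bob believes a quarter of all salaries to be High, and that the classifier predicts High for Alice, who lives on Main Street and is 40 years old. One might expect the views to raise Bob's belief to at least $1/2$. This is false. Consider these views:

| Salary | Rows | On Main Street | Aged 40 |
|---|---|---|---|
| High | 4 | 2 | 2 |
| Low | 10 | 1 | 9 |

The NBC scores for Alice are $1$ for High and $0.9$ for Low. Now take a random table consistent with the views. The number of High rows matching Alice is $0$, $1$ or $2$, with probabilities $1/6$, $4/6$ and $1/6$. One Low row matches her with probability $9/10$. Given that some row matches, the expected fraction of High rows among the matches is $29/59<1/2$.

Thus the classifier and the attacker can disagree, and a publisher might hope to exploit this. However, an attacker who knew only Alice's address would obtain $2/3$. We prove that some quasi-identifier always exposes the classifier's preference in this way.

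**Problem statement.** We are given the views of a classifier and a positive rational prior $\mathcal F$ on the labels. We seek views of the same form that keep every prediction, or every ranking of the labels, and move the attacker's belief as little as possible.

**Attack model.** As in [1], Bob knows some of Alice's attributes and averages over all tables consistent with the published views. All our privacy claims concern this attacker. They are not differential privacy guarantees.

**Contributions.** Our main result is Theorem 12, which improves on [1] in three ways.

1. *The exact optimum.* If all predictions are kept, the infimum of the amplification is $\max\mathcal F/\mathcal F(c)$, where $c$ is the least likely label that is ever predicted. If all rankings are kept, the infimum is $1$ exactly when no label ever outranks a more likely one. For rankings we also obtain the exact value in the cases listed in the abstract, and the value within a factor of 2 in general.
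2. *An algorithm that never fails.* It comes within $1+\epsilon$ of each of these exact values. It runs in polynomial time, provided that the set of predicted labels is supplied when only predictions are to be kept and there are three or more labels.
3. *A larger family of classifiers.* Both bounds hold for all decomposable classifiers. This extends the result of [1] even for the uniform prior.

For example, take three attributes, the prior $(3/4,1/4)$, and an NBC that uses both labels. The sufficient condition of [1] certifies $r$-closeness only for $r>3^{27}$. We show that every $r>2$ is achievable and that no $r<2$ is.

**Overview of the paper.** Section 2 discusses related work, and Sections 3 and 4 define the model. Section 5 proves the lower bound, and Section 6 gives the algorithm. Section 7 combines them into the main theorem. Section 8 compares it with the earlier guarantee, and Section 9 concludes.

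## 2. RELATED WORK

**Publishing without a change of outcome.** The closest work is [1], and we know of no later improvement of its guarantees in this attack model. We take from it the model and the idea of flattening the scores while keeping their order, after treating zeros and ties. Bu et al. [4] give outcome-preserving transformations for decision trees. Differentially private NBCs, such as [9], offer a different guarantee and may change predictions.

**Privacy measures.** Amplification and its connection to privacy breaches are due to Evfimievski et al. [2]. We use the version relative to a prior that appears in condition (20) of [1]. The $r$-closeness of [1] is similar to the $\delta$-disclosure privacy of [3].

**Marginals and attacks.** Kifer and Gehrke [5] proposed publishing decomposable collections of marginals. Rastogi et al. [7] proved limits on privacy and utility for counting queries, and Cormode [8] used an NBC as an attack. These works do not optimize over the viewsets that define a given classifier. Kifer [6] discusses attackers outside the possible-worlds model.

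**Technical tools.** The factorization of decomposable models and the distribution of a table given decomposable marginals are classical [11]. Converting additive scores into such models is also known [12]. Vatutin and Mikhailov [14] showed that the size of an intersection of independent uniform subsets of fixed sizes is a sum of independent Bernoulli variables. Klenke and Mattner [16] studied the usual stochastic order for hypergeometric laws. We need a weaker order that can hold between distinct laws with equal means. Its proof changes two parameters at a time, a device familiar from Hoeffding [15].

## 3. NOTATIONS

A table has attributes with finite domains $A_1,\dots,A_n$ and a label in $C=\{1,\dots,k\}$, where $k\ge2$. Every label occurs in the table. Put $\mathcal A=\prod_iA_i$.

A *junction tree* $J$ has $m$ nodes, and each node $v$ carries a non-empty set $B_v$ of attributes. The nodes containing any given attribute form a non-empty connected set. For an edge $e=vv'$, put $B_e=B_v\cap B_{v'}$.

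For a node or edge $z$, let $N^z_{\tau,c}$ be the number of rows that have label $c$ and agree with $\tau\in\mathcal A$ on $B_z$. It depends on $\tau$ only through $B_z$. A *viewset* $V$ consists of the node counts of some table, written in binary. These determine the edge counts, and $N^v_{\tau,c}\le N^e_{\tau,c}$ whenever $v$ is an end of $e$.

The *decomposable classifier* defined by $V$ has scores

$$X_{\tau,c}=\frac{\prod_vN^v_{\tau,c}}{\prod_eN^e_{\tau,c}},\tag{1}$$

where the score is $0$ if one of its node counts is $0$. Label $c$ *outranks* $c'$ at $\tau$ if its score is larger, or if the scores are equal and $c>c'$. The *prediction* is the label that outranks all others.

For an NBC, the sets $B_v$ are single attributes and $J$ is a path. Each edge count is then the number of rows with label $c$. For a tree-augmented NBC [10], each $B_v$ consists of an attribute and its parent. Joining the nodes that contain each attribute by a path gives a junction tree of degree at most 4.

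| Notation | Explanation |
|---|---|
| $k$, $m$ | numbers of labels and of nodes |
| $M$ | number of rows of the original table |
| $\lvert V\rvert$ | number of counts in $V$ |
| $\Delta$ | one plus the maximum degree of $J$ |
| $\mathcal F$ | positive rational prior on $C$ |
| $F_c$ | coprime positive integers proportional to $\mathcal F(c)$ |
| $(x)_j$ | $x(x-1)\cdots(x-j+1)$ |

*Table 1: Main symbols.*

**DEFINITION 1 (FAITHFUL VIEWS).** *A* requirement *$R$ for $V$ is a set of triples $(\tau,c,c')$ such that $c$ outranks $c'$ at $\tau$. A viewset on the same tree is* $R$-faithful *if it ranks all these triples in the same way. $R_{\rm all}$ contains all such triples, and $R_{\rm top}$ contains those in which $c$ is the prediction.*

Thus $R_{\rm top}$ asks for the same predictions, and $R_{\rm all}$ gives the equivalence used in [1].

## 4. PRIVACY OF VIEWS UNDER A PRIOR

A *world* is a sequence of rows with the published counts. Bob's prior draws rows independently, with labels from $\mathcal F$ and uniform attributes. All worlds have the same label totals, so they are equally likely once the views are known.

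A *quasi-identifier* assigns values to a non-empty set of attributes. Let $K_c$ be the number of rows with label $c$ that match it in a uniformly random world, and let $K=\sum_cK_c$. Bob's posterior, eq. (4) of [1], is

$$q_c=\mathbf E[K_c/K\mid K>0].\tag{2}$$

**DEFINITION 2 (AMPLIFICATION).** *The amplification of a viewset is*

$$\rho(V)=\max\frac{q_c/\mathcal F(c)}{q_{c'}/\mathcal F(c')},$$

*where the maximum is over all quasi-identifiers and all $c,c'$. It is infinite if some $q_c$ is zero or undefined. We write $\rho^*_R$ for its infimum over all $R$-faithful viewsets.*

If $N^v_{\tau,c}=0$, then $q_c$ is zero or undefined for the restriction of $\tau$ to $B_v$. Hence finite amplification requires positive counts, as does the safety condition of [1].

A viewset is *$r$-close* if $1/r\le q_c/\mathcal F(c)\le r$ for all quasi-identifiers and labels. An *$L_1$-to-$L_2$ breach*, for $0<L_1<L_2<1$, moves the probability of a set of labels from below $L_1$ to above $L_2$, or the reverse. The following standard observation relates these notions; compare [1, 2].

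**LEMMA 1.** *A viewset of finite amplification $\rho$ is $\rho$-close. It causes no $L_1$-to-$L_2$ breach if $\rho\le\frac{L_2(1-L_1)}{L_1(1-L_2)}$.*

PROOF. The ratios $q_c/\mathcal F(c)$ have $\mathcal F$-average 1 and are within a factor $\rho$ of each other. This gives the first claim. The posterior-to-prior ratios of a non-trivial set of labels and of its complement are both averages of these ratios. So the odds of the set change by a factor of at most $\rho$. □

## 5. A NECESSARY CONDITION FOR SAFETY

In this section we show that every preference of the classifier is shared by Bob at some quasi-identifier. All counts are assumed positive until Corollary 6.

### 5.1 The number of matching rows

Fix $\tau$ and omit it from the notation. A non-empty connected subtree $U$ of $J$ defines a quasi-identifier, namely the restriction of $\tau$ to $\bigcup_{v\in U}B_v$. Put

$$\mu_c(U)=\frac{\prod_{v\in U}N^v_c}{\prod_{e\in U}N^e_c},\qquad d_c=\min_{v\in U}N^v_c.$$

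Note that $\mu_c(J)=X_{\tau,c}$.

**LEMMA 2.** *For this quasi-identifier, the $K_c$ are independent, $K_c\le d_c$, and*

$$\mathbf E(K_c)_j=\frac{\prod_{v\in U}(N^v_c)_j}{\prod_{e\in U}(N^e_c)_j}\qquad(0\le j\le d_c).\tag{3}$$

*In particular, $K_c$ has mean $\mu_c(U)$ and variance at most $\mu_c(U)$.*

PROOF. Condition on the label column. The constraints for different labels concern disjoint rows, and the law found below does not depend on this column. This gives independence.

Order the nodes of $J$, starting with those of $U$, so that each node after the first is adjacent to an earlier one. Fill in the attributes of the rows with label $c$ in this order.

Suppose that $v$ is attached by the edge $e$. The attributes of $B_v$ that are already filled in are exactly those of $B_e$. Within each group of rows that agree on $B_e$, we must distribute the new values with prescribed multiplicities. The number of ways to do this does not depend on earlier choices. Uniform choices at each stage therefore give a uniform world.

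The rows matching $\tau$ on $B_v$ form a uniform subset of size $N^v_c$ of the $N^e_c$ rows matching on $B_e$. The latter include all rows that have matched so far. Any $j$ of them all survive with probability $(N^v_c)_j/(N^e_c)_j$, which proves (3).

Finally, $(a)_2/(b)_2\le(a/b)^2$ for $2\le a\le b$. Hence $\mathbf E(K_c)_2\le\mu_c(U)^2$, which is also trivially true when $d_c=1$. This is the variance bound. □

Call $f(u)=\mathbf E(1-u)^Q$ a *generating polynomial* if $Q$ is a bounded random non-negative integer. Such an $f$ has $f(0)=1$, is positive for $u<1$, and is non-increasing and convex on $[0,1]$.

A *step* is a number $t\in(0,1)$, and its *mass* is $-\ln(1-t)$. With $\partial=d/du$, define

$$D_tf=f-tu\,\partial f.$$

This operator multiplies the coefficient of $u^j$ by $1-tj$. So the operators commute and never increase the degree. The step $t$ is *admissible* for $f$ if $t\deg f\le1$. In that case $D_tf$ is again a generating polynomial, because

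$$D_t(1-u)^j=(1-tj)(1-u)^j+tj(1-u)^{j-1}.$$

Let $Y$ be an integer at least as large as every node and edge count. For $1\le y\le Y$, put

$$\kappa_c(y)=\#\{v\in U:N^v_c<y\}-\#\{e\in U:N^e_c<y\}.$$

If an edge is counted here, so are both its ends. Hence $\kappa_c(y)$ is the number of components of a subforest. It is zero for $y\le d_c$ and positive for $y>d_c$.

**LEMMA 3.** *The generating polynomial of $K_c$ is*

$$G_c=\Big(\prod_{y=2}^YD_{1/y}^{\kappa_c(y)}\Big)(1-u)^Y.\tag{4}$$

*If the steps are applied in decreasing order of $y$, each is admissible when applied. Moreover, $K_c$ is distributed as a sum of independent Bernoulli variables.*

PROOF. For $j\le N\le Y$ we have $\prod_{y=N+1}^Y(1-j/y)=(N)_j/(Y)_j$. Since $U$ has one more node than it has edges, (3) shows that both sides of (4) have the same coefficient of $u^j$ for $j\le d_c$. For $d_c<j\le Y$, the step $1/j$ makes that coefficient zero, as required.

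When a step $1/y$ is reached, the steps $1/Y,\dots,1/(y+1)$ have all occurred. The degree is then at most $y$, so the step is admissible.

For the last claim, suppose that $f=\prod_{j=1}^d(1-p_ju)$ with $0<p_j\le1$, and let $t$ be admissible. For $u>0$,

$$D_tf=-tu^{1+1/t}\,\partial\big(u^{-1/t}f\big).$$

By Rolle's theorem, $D_tf$ has at least $d-1$ real roots, counted with multiplicity. Its degree is at most $d$, so all its roots are real. As a generating polynomial it has no root below 1, so it has the same product form as $f$. Induction along (4) finishes the proof. □

### 5.2 Comparing two labels

The next lemma shows that concentrating mass in larger steps lowers the generating polynomial. For a multiset $\mathbf b$ of steps, write $D_{\mathbf b}$ for the product of their operators.

**LEMMA 4.** *Let $f$ be a generating polynomial. Let $\mathbf a=(a_1\le\dots\le a_p)$ be steps that are admissible when applied to $f$ in this order. Let $\mathbf b$ be a finite multiset of steps, each admissible for $f$. Suppose that, for every $t$, the steps of $\mathbf a$ that are at most $t$ have no more total mass than the steps of $\mathbf b$ that are at most $t$. Then $D_{\mathbf a}f\le D_{\mathbf b}f$ on $[0,1]$.*

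PROOF. We use induction on $p$. For $p=0$, note that $D_th\ge h$ on $[0,1]$ for every generating polynomial $h$.

Let $p\ge1$. If $\mathbf b$ does not contain $a_1$, the hypothesis at $t=a_1$ shows that it contains two steps $b_1,b_2<a_1$. Move mass from the smaller to the larger, until the larger equals $a_1$ or the smaller becomes zero. Discard a step that becomes zero.

Let $h$ be the result of applying the other steps of $\mathbf b$ to $f$. It is a generating polynomial. With $\pi=(1-b_1)(1-b_2)$, comparing coefficients gives

$$D_{b_1}D_{b_2}h=h-(1-\pi)u\,\partial h+b_1b_2u^2\,\partial^2h.$$

The move keeps $\pi$ fixed. It also decreases

$$b_1b_2=1+\pi-\big[(1-b_1)+(1-b_2)\big],$$

because two positive numbers with a fixed product have a larger sum when they are further apart. Since $h$ is convex, $D_{\mathbf b}f$ does not increase. The changed steps are at most $a_1$, so they are admissible for $f$. The mass hypothesis is unchanged for $t\ge a_1$ and is trivial for $t<a_1$.

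Each move creates $a_1$ or removes a step, so eventually $\mathbf b$ contains $a_1$. Remove one copy of $a_1$ from both $\mathbf a$ and $\mathbf b$, and replace $f$ by $D_{a_1}f$. All hypotheses still hold, and induction applies. □

**STATEMENT 5 (PREFERENCES ARE VISIBLE).** *Suppose that all counts are positive and $X_{\tau,c}\ge X_{\tau,c'}$. Then $q_c\ge q_{c'}$ for the quasi-identifier defined by $\tau$ and some connected subtree of $J$.*

PROOF. Put $\delta(U)=\ln(\mu_c(U)/\mu_{c'}(U))$. Since $\delta(J)\ge0$, there is a minimal non-empty connected subtree $U$ with $\delta(U)\ge0$. We first show that, for this $U$,

$$G_c\le G_{c'}\quad\text{on }[0,1].\tag{5}$$

If $U$ is a single node, then $K_c\ge K_{c'}$ are constants and (5) is clear. Otherwise, minimality gives $N^v_c<N^v_{c'}$ for every $v\in U$, so $d_c<d_{c'}$.

*Comparing masses.* Fix an integer $1\le x\le Y$. In (4), the steps $1/y$ with $y>x$ have total mass $\ln Y-\psi_c$, where

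$$\psi_c=\sum_{v\in U}\ln\max(N^v_c,x)-\sum_{e\in U}\ln\max(N^e_c,x).$$

We claim that $\psi_c\ge\psi_{c'}$. For $0\le s\le1$, let $\psi(s)$ be the same expression formed from

$$N^z(s)=(N^z_{c'})^{1-s}(N^z_c)^s.$$

The function $\psi$ is continuous and piecewise linear. We still have $N^v(s)\le N^e(s)$ when $v$ is an end of $e$. So the nodes and edges with $N^z(s)<x$ form a subforest of $U$, with components $U_1,\dots,U_l$, say. At all but finitely many $s$,

$$\frac{d\psi}{ds}=\delta(U)-\sum_{i=1}^l\delta(U_i).$$

If the subforest is all of $U$, this is zero. Otherwise every $U_i$ is a proper subtree, so $\delta(U_i)<0$ and the derivative is non-negative. The claim follows.

*Applying Lemma 4.* Put $d=d_{c'}$. For both labels, (4) contains each step $1/y$ with $d<y\le Y$. Applying one copy of each turns $(1-u)^Y$ into $f=(1-u)^d$. Let $\mathbf a$ and $\mathbf b$ be the remaining steps for $c$ and $c'$, respectively.

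Every step of $\mathbf b$ is smaller than $1/d$, so it is admissible for $f$. The steps of $\mathbf a$ are admissible in increasing order, because a step $1/y$ with $y<d$ is preceded by $1/d,\dots,1/(y+1)$. We removed the same steps for both labels, so the claim gives the mass hypothesis. Lemma 4 now proves (5).

*Passing to the posterior.* Let $G=\prod_{b\in C}G_b$. By independence, and since $\int_0^1(1-u)^{K-1}du=1/K$ for $K>0$,

$$\mathbf P[K>0]\,q_c=\int_0^1(-\partial G_c)\prod_{b\ne c}G_b\,du.$$

Put $h=\ln(G_{c'}/G_c)$ on $[0,1)$. Then $h(0)=0$, $h\ge0$ by (5), and

$$\mathbf P[K>0]\,(q_c-q_{c'})=\int_0^1G\,\partial h\,du.$$

For $x<1$, integration by parts gives

$$\int_0^xG\,\partial h\,du=G(x)h(x)-\int_0^xh\,\partial G\,du\ge0.$$

Letting $x\to1$ completes the proof. □

Given a requirement $R$, write $c\to c'$ if $c=c'$ or if $(\tau,c,c')\in R$ for some $\tau$. Let $\Rightarrow$ be the transitive closure of $\to$. Define

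$$\Gamma_R=\max_{c\to c'}\frac{\mathcal F(c')}{\mathcal F(c)},\qquad\bar\Gamma_R=\max_{c\Rightarrow c'}\frac{\mathcal F(c')}{\mathcal F(c)}.$$

**COROLLARY 6.** *Every $R$-faithful viewset has amplification at least $\Gamma_R$.*

PROOF. We may assume that its counts are positive. If $(\tau,c,c')\in R$, its score for $c$ at $\tau$ is at least its score for $c'$. Statement 5 gives a quasi-identifier with $q_c\ge q_{c'}$. So its amplification is at least $\mathcal F(c')/\mathcal F(c)$. □

## 6. CONSTRUCTING SAFE VIEWS

We now construct a faithful viewset with amplification at most $(1+\epsilon)\bar\Gamma_R$, for any $0<\epsilon\le1$. The input may contain zero counts and tied scores. Put $\eta=1/\lceil22/\epsilon\rceil$. Figure 1 outlines the algorithm, and each step is then described and proved in turn.

> **Algorithm PriorTransform**$(V,\mathcal F,R,\epsilon)$
>
> **Step 1:** Encode the rankings of $V$ by sums of integer weights.
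>
> **Step 2:** Choose a target weight $g_c$ for each label.
>
> **Step 3:** Build views whose scores are nearly proportional to $g$.
>
> **Step 4:** Multiply all counts by a large integer and return them.

*Figure 1: Outline of the transformation.*

### 6.1 Step 1

Root $J$. Put $x^v_{\tau,c}=N^v_{\tau,c}$ at the root. At any other node with a positive count, put $x^v_{\tau,c}=N^v_{\tau,c}/N^e_{\tau,c}$, where $e$ leads to the parent. A positive score is the product of these $m$ factors, each of which lies in $[1/M,M]$. Set

$$H=6mkM^{2m},\qquad\Omega=2mHM,\qquad Z_c=3\Omega(2m)^{k-c},\qquad Z=Z_1+\Omega.$$

If $N^v_{\tau,c}>0$, let $w^v_{\tau,c}$ be an integer within 1 of $H\ln x^v_{\tau,c}$. Otherwise let it be $-Z_c$. Then add $3mc$ to each root weight of label $c$. There is one weight for each count. Write $W_{\tau,c}=\sum_vw^v_{\tau,c}$.

**LEMMA 7.** *All weights have absolute value at most $Z$. If $c$ outranks $c'$ at $\tau$, then $W_{\tau,c}>W_{\tau,c'}$.*

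PROOF. In any $W_{\tau,c}$, the rounded logarithms and the term $3mc$ have total absolute value at most $m(H\ln M+1)+3mk\le\Omega$. This gives the first claim. For the second there are four cases.

1. The scores are equal and positive. Then $c>c'$, so $W_{\tau,c}-W_{\tau,c'}\ge3m-2m>0$.
2. The scores are distinct and positive. Their ratio has denominator at most $M^{2m}$, so its logarithm is at least $M^{-2m}/2$. Hence $W_{\tau,c}-W_{\tau,c'}\ge3mk-2m-3m(k-1)>0$.
3. Only the score of $c'$ is zero. Then $W_{\tau,c'}\le-Z_{c'}+\Omega<-\Omega\le W_{\tau,c}$.
4. Both scores are zero. Then $c>c'$, and $W_{\tau,c'}\le-2mZ_c+\Omega<-mZ_c-\Omega\le W_{\tau,c}$. □

### 6.2 Step 2

Put $g_c=\max\{F_{c'}:c\Rightarrow c'\}$.

**LEMMA 8.** *We have $1\le g_c/F_c\le\bar\Gamma_R$, and $c\to c'$ implies $g_c\ge g_{c'}$. Given $\to$, the vector $g$ takes $O(k^2)$ operations to compute. For $R_{\rm all}$, the relation $\to$ takes $O(k\Delta|V|)$ operations.*

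PROOF. The inequalities follow from the definitions. To compute $g$, take the labels in decreasing order of $F_c$ and search backwards from each, skipping labels already visited.

For $R_{\rm all}$ and $c\ne c'$, Lemma 7 shows that $c\to c'$ exactly when $\max_\tau(W_{\tau,c}-W_{\tau,c'})>0$. This is the maximum of a sum of functions on the sets $B_v$. Max-sum message passing on $J$ [13] computes it in $O(\Delta|V|/k)$ operations for each pair. □

### 6.3 Step 3

We use the following classical fact [11].

**LEMMA 9.** *Fix $c$, and let each $\phi^v$ be a positive integer function of the attributes in $B_v$. If a table has $\prod_v\phi^v(\tau)$ copies of the row $(\tau,c)$ for every $\tau$, then $X_{\tau,c}=\prod_v\phi^v(\tau)$.*

PROOF. The case $m=1$ is clear. Otherwise let $v$ be a leaf with edge $e$. The attributes in $B_v\setminus B_e$ occur at no other node. Let $\bar\phi$ be the sum of $\phi^v$ over them, so that $N^v/N^e=\phi^v/\bar\phi$. Projecting these attributes away gives a table of the same form on $J-v$, with $\bar\phi$ absorbed by the neighbor of $v$. The remaining counts are unchanged, and induction applies. □

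Put

$$L=3mZ^2/\eta,\qquad\Phi_{\tau,c}=\prod_v(L+w^v_{\tau,c}).$$

Let $V_1$ be the viewset of the table that has $g_c\Phi_{\tau,c}$ copies of each row $(\tau,c)$. We never list this table. Sum-product message passing [13] gives its counts in $O(\Delta|V|)$ operations.

For a viewset with positive counts, define the *nominal amplification*

$$\hat\rho=\max_{\tau,c,c'}\frac{X_{\tau,c}/\mathcal F(c)}{X_{\tau,c'}/\mathcal F(c')}.$$

**STATEMENT 10.** *$V_1$ is $R$-faithful. Its score for $(\tau,c)$ is within a factor $e^\eta$ of $g_cL^m$. Consequently $\hat\rho(V_1)\le e^{2\eta}\bar\Gamma_R$.*

PROOF. By Lemma 9, with $g_c$ absorbed into one factor, the scores are $g_c\Phi_{\tau,c}$. Since $|\ln(1+x)-x|\le x^2$ for $|x|\le1/2$,

$$\Big|\ln\frac{\Phi_{\tau,c}}{L^m}-\frac{W_{\tau,c}}L\Big|\le\frac{mZ^2}{L^2}=\frac{\eta}{3L}.\tag{6}$$

Let $(\tau,c,c')\in R$. Lemma 7 gives $W_{\tau,c}\ge W_{\tau,c'}+1$, so (6) gives $\Phi_{\tau,c}>\Phi_{\tau,c'}$. Lemma 8 gives $g_c\ge g_{c'}$. Thus $V_1$ is faithful.

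Also $|W_{\tau,c}|/L\le mZ/L\le\eta/3$. Together with (6) and Lemma 8, this proves the other claims. □

### 6.4 Step 4

It remains to pass from the scores to Bob's posterior.

**LEMMA 11.** *Let $0<\eta\le1/2$ and $0<\sigma\le1$. Suppose that all scores of a viewset satisfy*

$$X_{\tau,c}\ge\sigma\sum_bX_{\tau,b}\qquad\text{and}\qquad X_{\tau,c}\ge\frac{k|\mathcal A|}{\sigma\eta^3}.$$

*Then $\rho\le e^{9\eta}\hat\rho$.*

PROOF. Call a world *regular* if each row $(\tau,c)$ occurs between $(1-\eta)X_{\tau,c}$ and $(1+\eta)X_{\tau,c}$ times. By Lemma 2 and Chebyshev's inequality, a world is irregular with probability at most

$$\sum_{\tau,c}\frac1{\eta^2X_{\tau,c}}\le\sigma\eta.$$

Fix any quasi-identifier. Every regular world has $K>0$, so the same bound holds given $K>0$. Let

$$p_c=\frac{\sum_\tau X_{\tau,c}}{\sum_\tau\sum_bX_{\tau,b}}\ge\sigma,$$

where $\tau$ ranges over the tuples matching the quasi-identifier. In a regular world, $K_c/K$ is within a factor $(1+\eta)/(1-\eta)\le e^{3\eta}$ of $p_c$. Therefore

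$$e^{-5\eta}p_c\le(1-\eta)e^{-3\eta}p_c\le q_c\le e^{3\eta}p_c+\sigma\eta\le e^{4\eta}p_c.$$

Summing the definition of $\hat\rho$ over the matching tuples gives $p_c/\mathcal F(c)\le\hat\rho\,p_{c'}/\mathcal F(c')$. The lemma follows. □

Step 4 sets $\sigma=1/(2\sum_cg_c)$ and multiplies all counts of $V_1$ by the integer $\Lambda=k|\mathcal A|/(\sigma\eta^3)$. By (1), this multiplies all scores by $\Lambda$.

## 7. THE OPTIMAL PRIVACY LEVEL

### 7.1 The main theorem

**THEOREM 12.** *Let $V$ be the viewset of a decomposable classifier, and let $\mathcal F$ be a positive rational prior.*

*(a) For every requirement $R$, we have $\Gamma_R\le\rho^*_R\le\bar\Gamma_R$. In particular, $\rho^*_R=1$ if and only if $\Gamma_R=1$.*

*(b) If $T$ is the set of labels that $V$ predicts on at least one tuple, then*

$$\rho^*_{R_{\rm top}}=\frac{\max_{c\in C}\mathcal F(c)}{\min_{c\in T}\mathcal F(c)}.$$

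*(c) The same formula gives $\rho^*_{R_{\rm all}}$ if $k=2$, or if $T$ contains a least likely label.*

*(d) For $0<\epsilon\le1$, PriorTransform returns an $R$-faithful viewset with amplification at most $(1+\epsilon)\bar\Gamma_R$. This bound equals $(1+\epsilon)\rho^*_R$ in cases (b) and (c), and whenever $\rho^*_R=1$. If $R=R_{\rm all}$, or if the relation $\to$ is given, the algorithm uses $O(k\Delta|V|)$ arithmetic operations and rounded logarithms on numbers with*

$$O\Big(m^2\log M+mk\log(2m)+m\log\frac2\epsilon+\log|\mathcal A|+\log\max_cF_c\Big)$$

*bits. For $R_{\rm top}$, the set $T$ determines $\to$.*

PROOF. The scores of $V_1$ are positive integers. By Statement 10, each is at least $e^{-2\eta}/\sum_cg_c\ge\sigma$ times the total score of its tuple. So the output of Step 4 satisfies the hypotheses of Lemma 11. It is faithful, and its amplification is at most

$$e^{11\eta}\bar\Gamma_R\le e^{\epsilon/2}\bar\Gamma_R\le(1+\epsilon)\bar\Gamma_R.$$

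Letting $\epsilon\to0$ and using Corollary 6 proves the inequalities in (a). If $\Gamma_R=1$, the prior never increases along $\to$, so $\bar\Gamma_R=1$ as well.

For $R_{\rm top}$ and $c\ne c'$, we have $c\to c'$ exactly when $c\in T$. This relation is transitive, so both bounds in (a) equal the value in (b).

If $k=2$, then $R_{\rm all}=R_{\rm top}$. If $T$ contains a least likely label, both bounds for $R_{\rm all}$ equal $\max\mathcal F/\min\mathcal F$. This proves (c).

The operations were counted in Section 6. Every output count is at most $\Lambda|\mathcal A|(2L)^m\max_cF_c$, and the intermediate numbers have the same order of bit length. Substituting $L$ and $\Lambda$ completes (d). □

Rounded logarithms can be computed in polynomial time, so (d) is also a polynomial bound on bit operations. For naïve and tree-augmented classifiers with a fixed number of labels, the number of arithmetic operations is linear. The output should be published as counts, since the table they describe may have exponentially many rows.

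The algorithm for non-uniform priors in [1] assumes that the publisher knows Bob's prior. For a classifier that uses all its labels, this knowledge is unnecessary.

**COROLLARY 13.** *Suppose that every label is predicted somewhere. Run PriorTransform with $R_{\rm all}$ and the uniform prior. Its output has amplification at most $(1+\epsilon)\rho^*_{R_{\rm top}}$ for all positive rational priors simultaneously.*

PROOF. The output satisfies $q_c/q_{c'}\le1+\epsilon$. Its amplification for $\mathcal F$ is therefore at most $(1+\epsilon)\max\mathcal F/\min\mathcal F$. Apply Theorem 12(b). □

### 7.2 Optimal r-closeness for two labels

**COROLLARY 14.** *Let $k=2$, and let $c$ be a label with $\mathcal F(c)=p\le1/2$. Consider the infimum of all $r$ for which some $r$-close viewset makes the same predictions as $V$. It equals $1/(2p)$ if $V$ predicts $c$ somewhere, and $1$ otherwise.*

PROOF. If $c$ is never predicted, use Theorem 12(b) and Lemma 1.

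Otherwise, take an $r$-close viewset with the same predictions. Its counts are positive, so Statement 5 gives $q_c\ge1/2$ for some quasi-identifier. Hence $r\ge1/(2p)$.

Conversely, run PriorTransform with the uniform prior. By Lemma 1, all posteriors are within a factor $1+\epsilon$ of $1/2$. The output is thus $r$-close to $\mathcal F$ for

$$r=(1+\epsilon)\max\Big\{\frac1{2p},\,2(1-p)\Big\}.$$

The first term is the maximum, because $4p(1-p)\le1$. □

### 7.3 The remaining rankings

For $R_{\rm all}$ and three or more labels, the bounds in Theorem 12(a) can differ. Take one binary attribute, with label counts $(2,2,1)$ and $(2,1,1)$ for its two values, and a prior proportional to $(4,2,1)$. Then $\Gamma_R=2$ and $\bar\Gamma_R=4$, while the viewset itself has amplification 2. We have no exact formula that covers all such cases, but we can always locate the optimum within a factor of 2.

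Take a real variable $s^v_{\tau,c}$ for each count, and put $S_{\tau,c}=\sum_vs^v_{\tau,c}$. Let $\ln\lambda_R$ be the minimum of $\ell$ subject to

$$S_{\tau,c}\ge S_{\tau,c'}\quad\text{for }(\tau,c,c')\in R,$$

$$S_{\tau,c}-S_{\tau,c'}\le\ell+\ln\frac{\mathcal F(c)}{\mathcal F(c')}\quad\text{for all }\tau,c,c'.$$

This linear program is feasible with $s=0$, and it forces $\ell\ge0$. It has $|V|+1$ variables, but may have exponentially many constraints.

**STATEMENT 15.** *For every requirement $R$, we have $\lambda_R/2\le\rho^*_R\le\lambda_R$.*

PROOF. For the upper bound, take an optimal $s$ and add a small positive multiple of the weights $w$. By Lemma 7, all constraints from $R$ become strict, at an arbitrarily small cost in $\ell$. Approximate each $\exp(s^v_{\tau,c})$ closely by a positive rational, and multiply all of them by a common denominator. Lemma 9 then gives a faithful viewset with $\hat\rho$ arbitrarily close to $\lambda_R$. Multiply its counts by a large integer and apply Lemma 11 with $\eta$ arbitrarily small.

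For the lower bound, take a faithful viewset with positive counts. The logarithms of its factors $x^v_{\tau,c}$ are feasible with $\ell=\ln\hat\rho$. So it suffices to prove that $\hat\rho\le2\rho$.

Use a full tuple $\tau$ as the quasi-identifier. By Lemmas 2 and 3, we may write $K_c=\sum_j\xi_{c,j}$ with all $\xi_{c,j}$ independent Bernoulli variables. Their means $p_{c,j}$ satisfy $\sum_jp_{c,j}=X_{\tau,c}$. Independence gives

$$\mathbf P[K>0]\,q_c=\sum_jp_{c,j}\,\mathbf E\frac1{1+K-\xi_{c,j}}.$$

Each fraction lies between $1/(1+K)$ and $2/(1+K)$. Hence the numbers $q_c/X_{\tau,c}$, for $c\in C$, are within a factor of 2 of each other. This gives $\hat\rho\le2\rho$. □

### 7.4 Finding the predicted labels

For two labels, Lemma 8 finds the set $T$. For three labels, the assumption that $T$ is given cannot be dropped from the polynomial time bound unless P = NP.

**STATEMENT 16.** *For NBCs with three labels, binary attributes and counts written in binary, it is NP-hard to approximate $\rho^*_{R_{\rm top}}$ within any constant factor. It is also NP-hard to construct an $R_{\rm top}$-faithful viewset whose amplification is within any constant factor of the optimum.*

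PROOF. Product Partition asks whether given positive integers $a_1,\dots,a_n$ can be split into two groups with equal products. It is NP-hard [17]. Put $b=\lfloor(\prod_ia_i)^{1/2}\rfloor$.

Give labels 1 and 2 each $\prod_i(a_i+1)$ rows. Divide these between the values 0 and 1 of attribute $i$ in the ratios $a_i:1$ and $1:a_i$, respectively. Give label 3 a total of $2^nb$ rows, divided evenly on every attribute. At $\tau=(t_1,\dots,t_n)$ the scores are

$$\prod_{t_i=0}a_i,\qquad\prod_{t_i=1}a_i,\qquad b.$$

Label 3 wins ties, so it is predicted exactly when both products are at most $b$. This happens exactly when they are equal.

Take a prior proportional to $(\gamma,\gamma,1)$, for an integer $\gamma\ge2$. By Theorem 12(b), the optimum is $\gamma$ if a partition exists and $1$ otherwise. This proves the first claim.

For the second, suppose that we can construct a faithful viewset within a constant factor $\alpha$ of the optimum. Its counts are positive, and its nominal amplification $\hat\rho$ is computable in polynomial time, by maximizing over each attribute separately. If a partition exists, faithfulness gives $\hat\rho\ge\gamma$. Otherwise $\hat\rho\le2\rho\le2\alpha$, by the proof of Statement 15. Any $\gamma>2\alpha$ separates the two cases. □

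## 8. COMPARISON WITH THE EARLIER GUARANTEE

Put $\tilde F=\max_cF_c$. Statement 14 of [1] guarantees $r$-closeness for an NBC if, for a large enough $\theta$,

$$\log\tilde F<\frac{\log r}{2n^2+3n}\cdot\frac{\theta\log S_M-\log\tilde F}{\theta\log(N_{\max}/N_{\min})+\log\tilde F}.$$

Here $S_M$ is the ratio of the two largest counts, and $N_{\max},N_{\min}$ are the extreme counts after zeros are removed. The last fraction is at most 1. So this condition requires

$$r>\tilde F^{\,2n^2+3n}\ge\Big(\frac{\max\mathcal F}{\min\mathcal F}\Big)^{2n^2+3n}.$$

By Theorem 12 and Lemma 1, every $r>\bar\Gamma_R$ is achievable, and $\bar\Gamma_R\le\max\mathcal F/\min\mathcal F$. For NBCs, the weaker threshold $\max\mathcal F/\min\mathcal F$ can also be deduced from the uniform-prior result of [1], although it is not stated there. What Theorem 12 adds is the dependence on the classifier, the extension to decomposable models, and the matching lower bounds.

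The experiments in [1] use the Adult dataset, with three attributes and the prior $(3/4,1/4)$. The condition above then requires $r>3^{27}$. If the classifier predicts the high salary on at least one tuple, Corollary 14 shows that the true threshold is 2. In particular, for such a classifier and the posterior (2), the level $r=1.3$ used in Section 8.2 of [1] cannot be reached without changing a prediction.

## 9. CONCLUSION AND FUTURE WORK

For a possible-worlds attacker, we determined the least amplification compatible with keeping all predictions of a decomposable Bayesian classifier. It depends on the classifier only through the least likely label that it predicts. The reason is that every comparison of two scores is reflected in the attacker's posterior at some quasi-identifier, however small the published table is.

Three questions remain. The first is to close the factor of 2 for general rankings. The second is to find the optimal $r$-closeness for three or more labels. The third is to determine how few rows a nearly optimal published table can have.
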